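# The Price of Per-Job Delay Allocation in Virtual Service Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to embed a service on shared virtual machines (VMs) is to split its end-to-end latency target, on arrival, into a fixed budget for each of its virtual network functions (VNFs). The guarantees of the REShare algorithm of Einziger et al. hold against an optimum that is bound by the same split. We ask what the split itself costs. For M/M/1 VMs and services with at most $k$ VNFs, the *price* of a splitting rule is the worst-case ratio between the fewest VMs that honor its budgets and the fewest VMs that honor only the end-to-end targets. We show that the fair rule of REShare has price $\Theta(k)$. When requests only arrive, the best price of an online rule is $\log^* k\pm O(1)$. If the rule ignores earlier requests, or if requests may depart unannounced, the best price is $(1+o(1))\log_2\log_2 k$. Our rules are deterministic, and our lower bounds also hold for randomized rules. The three orders of growth persist in every fixed layered network with fixed and proportional VM costs.

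## I. Introduction

A network slice is sold with one latency target, but it is served by several VNFs, each running on a VM that may also serve other slices. Adding traffic to one VM therefore uses up part of the latency allowance of many services. This in turn limits the traffic that their other VMs can accept.

Einziger, Scalosub, Chiasserini and Malandrino [1] remove this coupling with a *fair per-job delay allocation*. When a request arrives, its target is divided among its VNFs in proportion to their stand-alone latencies. Each VNF then becomes a separate packing problem. Their asymptotic competitive ratio of 2 is measured against an optimum that must obey the same budgets, so it does not include any loss caused by the allocation.

This suggests a question that, to our knowledge, has not been asked. *How much must be lost by fixing per-job budgets at arrival, and which rule loses the least?* We count VMs and isolate this loss by letting the jobs be packed optimally once their budgets are fixed. For requests with at most $k$ VNFs, our contributions are as follows.

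- When requests only arrive, we give a deterministic online rule of price $\log^*k+O(1)$. Every online rule, even a randomized one, has price at least $\log^*k-O(1)$.
- We give a memoryless rule of price $\log\log k+O(1)$, which remains valid under arbitrary departures. Up to a factor $1+o(1)$, it is optimal among memoryless rules. When departures are unannounced, it is optimal in the same sense among all online rules.
- The fair rule has price between $k$ and $17k+2$. With two or more network layers, its price is unbounded even for $k=1$.
- In the full cost model of [1], with arrivals only and a positive lower bound on job loads, we obtain asymptotic ratio $2(1+\varepsilon)$ against the unrestricted optimum, without migration.

Logarithms are in base 2, and $\log^*k$ is the number of times the logarithm must be applied to bring $k$ down to at most 1. All $O(\cdot)$ constants are absolute. In particular, they do not depend on the loads, the targets, or the number of requests.

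Sec. II gives the model and Sec. III the main ideas. Sec. IV presents and analyzes our rules, and Sec. V proves the lower bounds. Sec. VI treats layered networks. Sec. VII discusses related work, and Sec. VIII concludes.

## II. System Model

We use the model of [1], with the maximum VM speed normalized to 1. Until Sec. VI there is one layer, there is no forwarding latency, and the cost is the number of VMs. All VMs may then run at full speed.

**Services.** A request $r$ has a set $\mathcal V_r$ of at most $k$ VNFs, a traffic load $\lambda_r$, and a latency target $D_r$. The catalogue of VNFs and services is unrestricted. For $v\in\mathcal V_r$, the *job* $(r,v)$ has *weight* $w_{r,v}=\theta_v\lambda_r\in(0,1)$, where $\theta_v$ is the complexity of $v$. Each job is assigned to one VM, and each VM hosts one VNF.

**Latency.** A VM whose jobs have total weight (or *load*) $\Lambda<1$ has latency $1/(1-\Lambda)$. A job running alone thus has latency $M_{r,v}=1/(1-w_{r,v})$. The *slack* of $r$ is
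$$X_r=D_r-\sum_{v\in\mathcal V_r}M_{r,v},$$
and we assume $X_r\ge0$. We often specify a request by its slack instead of its target.

A job of weight $w$ on a VM of load $\Lambda$ has *excess latency*
$$e=\frac1{1-\Lambda}-\frac1{1-w}=\frac{\Lambda-w}{(1-\Lambda)(1-w)}.$$
Hence
$$e\ge\Lambda-w,\qquad\text{and}\qquad e\le2\Lambda\ \text{ if }\Lambda\le\tfrac12. \tag{1}$$
An embedding is *feasible* if $\sum_ve_{r,v}\le X_r$ for every $r$. For a request sequence $\sigma$, let $\mathrm{OPT}(\sigma)$ be the fewest VMs in a feasible embedding.

### A. Problem formulation

An *allocation rule* $A$ gives the jobs of each arriving request irrevocable *shares* $g_{r,v}\ge0$, with $\sum_vg_{r,v}\le X_r$. The delay budget of the job is $M_{r,v}+g_{r,v}$.

An *online* rule may use the past and its random coins. A *memoryless* rule may use only the current request and its coins. The fair rule of [1] is memoryless:
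$$g_{r,v}=X_r\,\frac{M_{r,v}}{\sum_{u\in\mathcal V_r}M_{r,u}}.$$

Let $\phi(A,\sigma)$ be the fewest VMs in an embedding with $e_{r,v}\le g_{r,v}$ for all jobs. For the fair rule, this is the benchmark of [1]. The *price* of $A$ is
$$\pi_k(A)=\sup_\sigma\frac{\mathbb E\,\phi(A,\sigma)}{\mathrm{OPT}(\sigma)},$$
where $\sigma$ is fixed before the coins are tossed.

Unless stated otherwise, requests only arrive and $k\geq 2$. When departures are allowed, $\phi$ and $\mathrm{OPT}$ refer to the requests active at the end of $\sigma$, as with the instantaneous cost of [1].

We use three elementary facts about honoring shares.

**Lemma 1.** *Consider jobs of one VNF.*

*(a) If two jobs are on the same VM, the share of each is at least the weight of the other.*

*(b) Jobs of total weight $W\le1/2$, all with shares at least $2W$, fit on one VM.*

*(c) Jobs of total weight $W$, all with shares at least $h\in(0,1]$, fit on at most $1+4W/h$ VMs.*

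*Proof.* Parts (a) and (b) follow from (1). For (c), set $c=h/2$. Place each job heavier than $c$ alone, where its excess latency is zero. Pack the rest by First Fit with capacity $c$, which is valid by (b). All VMs but at most one have load above $c/2$, so there are at most $1+2W/c$ of them. ∎

## III. Approach and Main Results

A light job with weight $w$ and small share $g$ occupies about a fraction $w/g$ of a VM. Minimizing $\sum_vw_v/g_v$ for a given slack yields $g_v\propto\sqrt{w_v}$, as in Kleinrock's square-root assignment [2]. This is the right allocation when all VMs can be filled with similar jobs. The fair rule instead gives light jobs almost equal shares, and loses a factor $k$.

The difficulty is that VMs need not be full. A job of negligible weight can still occupy a whole VM, because its small share keeps out the heavier jobs that arrive later. Thus one optimal VM may break into many nearly empty ones. With square-root shares and an equal-share floor, it breaks into about $\log\log k$ pieces on average in the worst case.

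To do better, we give a bonus to jobs of a kind that their VNF has rarely seen. If the accumulated volume of that kind is a small number $x$, the square-root share is multiplied by $1/(x\log^3(1/x))$. This factor is integrable at zero, so the bonuses are affordable. It is also close to $1/x$, which reduces the number of pieces to $\log^*k+O(1)$.

Theorem 1 proves both upper bounds with one analysis. Theorems 2 and 3 show that they are tight.

## IV. The Split($\psi$) Strategy

### A. Algorithm description

The parameter $\psi:(0,\infty)\to[1,\infty)$ is one of the two nonincreasing functions
$$\psi_0(x)=1,\qquad
\psi_1(x)=\begin{cases}\dfrac1{x\log^3(1/x)}&x\le2^{-10},\\[2mm]1&x>2^{-10}.\end{cases}$$
The rule keeps a counter $\omega_{v,j}$, initially zero, for each VNF $v$ and integer $j$.

A *multiplier* is a number $q=4^i$ with $i\in\mathbb Z$. At multiplier $q$, a job of VNF $v$ and weight $w$ has:

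- a *class* $j$, the unique integer with $w\le q4^j<4w$;
- an *increment* $\delta=\min\{1,q2^j\}$;
- a *bid*, equal to $2^j\psi(\omega_{v,j}+\delta)$ if $q2^j<1$, and to $0$ otherwise.

Let $B_r(q)$ be the sum of the bids of the jobs of $r$, computed with the counters as they stand when $r$ arrives.

**Algorithm 1: Split($\psi$), on arrival of $r$**

1. If $X_r=0$, give all jobs share zero, set $p_r=0$, and stop.
2. Let $p_r$ be the smallest multiplier $q$ with $B_r(q)\le X_r/2$.
3. Give each job the share $X_r/(2|\mathcal V_r|)$ plus its bid at $p_r$.
4. For each job $(r,v)$ and each $q\in\{p_r/4,\,p_r\}$, add its increment at $q$ to $\omega_{v,j}$, where $j$ is its class at $q$.

We have $\sqrt{qw}\le q2^j<2\sqrt{qw}$. So all bids vanish for large $q$, and for small $q$ each bid is at least $\sqrt{w/q}$, which tends to infinity. Hence $p_r$ exists, although $B_r$ need not be monotone. The shares sum to at most $X_r$.

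The two classes of a job in Step 4 differ by one, so a request increments each counter at most once. Split($\psi_0$) never depends on its counters and is therefore memoryless.

### B. Competitive ratio analysis

**Outline.** We first bound the counters in terms of the optimum. This lets us place most jobs on $O(\mathrm{OPT})$ VMs. The remaining jobs fall into at most $\mathrm{OPT}$ families, which we pack one by one.

Fix an optimal embedding with $m$ VMs, and let $\Lambda_b$ be the load of its VM $b$. A job on $b$ is *big* if its weight exceeds $\Lambda_b/2$, and *small* otherwise. There are at most $m$ big jobs. Writing $b(r,v)$ for the optimal VM of a job, (1) gives
$$\sum_{v:\ (r,v)\text{ small}}\Lambda_{b(r,v)}\le2X_r. \tag{2}$$
In particular, requests of zero slack have only big jobs.

Let $Q_b$ be the sum of $p_r$ over the small jobs $(r,v)$ on $b$. From now on, $\omega_{v,j}$ denotes the final value of the counter. Define
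$$u_b=\Lambda_bQ_b,\qquad U=\sum_bu_b,\qquad \Psi(x)=\int_0^x\psi,\qquad\Phi=\sum_{v,j}\Psi(\omega_{v,j}).$$

**Lemma 2.** *$\Phi=O(m)$ and $U=O(m)$.*

*Proof.* Consider a request with $X_r>0$, and let $q=p_r/4$. By minimality of $p_r$, we have $B_r(q)>X_r/2$, that is, $p_rX_r<8qB_r(q)$.

Suppose a job has increment $\delta$ at $q$, and the corresponding counter currently has value $\omega$. Then $q$ times its bid is at most
$$\delta\,\psi(\omega+\delta)\le\Psi(\omega+\delta)-\Psi(\omega).$$
Step 4 performs all these increments, so $\sum_rp_rX_r\le8\Phi$. Together with (2), this gives
$$U\le2\sum_rp_rX_r\le16\Phi. \tag{3}$$

We next bound $\Phi$ in terms of $U$. Let $\omega^b_j$ be the total added to the counter of class $j$ by the small jobs on $b$. An increment to that counter is at most $q2^j$, where $q\le p_r$ and $q4^j<4w$. Therefore
$$\omega_j^b\le\min\{Q_b2^j,\ 4\Lambda_b2^{-j}\}. \tag{4}$$
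If $Q_b>0$, the right side equals $2\sqrt{u_b}\,2^{-|j-c|}$, where the real number $c$ is given by $2^c=2\sqrt{\Lambda_b/Q_b}$.

For both choices of $\psi$, integration gives $\Psi(2^{-d})\le\ln2/(2d^2)$ for $d\ge10$, and $\Psi(x)\le x+0.004$ for all $x$. So, for every real $c$,
$$\sum_{j\in\mathbb Z}\Psi(2^{-|j-c|})\le2\sum_{d\ge0}\Psi(2^{-d})<5.$$
The function $\Psi$ is increasing and concave, with $\Psi(0)=0$. It is thus subadditive, and $\Psi(ax)\le(1+a)\Psi(x)$ for $a\geq0$. It follows that
$$\sum_j\Psi(\omega_j^b)\le5(1+2\sqrt{u_b}).$$
Each big job contributes at most $2\Psi(1)\le3$ to $\Phi$. By Cauchy–Schwarz and (3),
$$\Phi\le8m+10\sqrt{mU}\le8m+40\sqrt{m\Phi}.$$
Since $\Phi$ is finite, $\Phi=O(m)$. Then (3) gives $U=O(m)$. ∎

Call $c_b=\lfloor\log\Lambda_b\rfloor<0$ the *center* of $b$. By (4),
$$\omega^b_j\le E_b(j):=(u_b+8)\,2^{-|j-c_b|}. \tag{5}$$
Let $E_v(j)$ be the sum of $E_b(j)$ over the optimal VMs hosting $v$. We use the following terms.

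- Class $j$ of VNF $v$ is *busy* if $E_v(j)>1/8$. Every center is busy.
- It is *marked* if some big job incremented $\omega_{v,j}$.
- A *gap* of $v$ is a maximal interval of non-busy classes, provided it is nonempty and bounded above. We write it as $(y,z)$, where $z$ is busy and $y$ is busy or $-\infty$.

**Lemma 3.** *Over all VNFs, there are $O(m)$ busy or marked classes, and at most $m$ gaps.*

*Proof.* There are at most $2m$ marked classes. Since $\sum_{v,j}E_v(j)=3(U+8m)=O(m)$, there are $O(m)$ busy classes.

The function $E_v$ is increasing below the smallest center of $v$, convex between consecutive centers, and decreasing above the largest center. In each of these regions, the non-busy classes form an interval. In the last region, this interval is unbounded above. So $v$ has no more gaps than centers. ∎

In the rest of this section, the class and bid of a job are those at multiplier $p_r$. A small job on $b$ is *critical* if its bid is positive, its class $j$ is neither busy nor marked, and $j<c_b$.

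**Lemma 4.** *The non-critical jobs fit on $O(m)$ VMs.*

*Proof.* Place each big job alone. Also place alone each small job with bid zero. Such a job added 1 to a counter, so there are at most $\sum_{v,j}\omega_{v,j}\le\Phi$ of them.

A job with a positive bid, class $j$ and increment $\delta$ satisfies
$$g\ge2^j\qquad\text{and}\qquad w\le2^j\delta. \tag{6}$$
So the jobs of VNF $v$ with class $j$ and a positive bid have total weight $W_{v,j}\le2^j\omega_{v,j}$. By Lemma 1(c) with $h=\min\{1,2^j\}$, they fit on at most $1+4\omega_{v,j}+4W_{v,j}$ VMs. Sum this over the busy and marked classes. The total weight of all jobs is below $m$, so Lemmas 2 and 3 bound the sum by $O(m)$.

Any remaining non-critical job on $b$ has $j>c_b$, and hence share at least $2^{c_b+1}>\Lambda_b$. Lemma 1(c) with $h=\Lambda_b$ places these jobs on at most five VMs for each $b$. ∎

The class of a critical job on $b$ lies in a gap $(y,z)$ with $z\le c_b$, because $c_b$ is busy.

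**Lemma 5.** *The critical jobs of one gap fit on $\log\log k+O(1)$ VMs if $\psi=\psi_0$, and on $\log^*k+O(1)$ VMs if $\psi=\psi_1$.*

*Proof.* Let $(y,z)$ be a gap of $v$ that contains the class of a critical job. Then $z<0$.

No center lies in the gap. Write $E_v=E^++E^-$, where $E^+$ collects the VMs with $c_b\ge z$ and $E^-$ those with $c_b\le y$. Inside the gap, $E^+$ doubles and $E^-$ halves from each class to the next. Both are at most $1/8$ there, so
$$E^+(j)\le2^{j-z-2},\qquad E^-(j)\le2^{y-j-2}\qquad(y<j<z). \tag{7}$$
If $y=-\infty$, then $E^-=0$.

Define the *depth* of a critical job of class $j$ as $d=z-j\ge1$. By (5)–(7), the critical jobs of depth $d$ have total weight at most $2^jE^+(j)\le2^{z-2d-2}$. For real $a\ge1$, those of depth at least $a$ therefore have total weight at most $2^{z-2a}/3$. Lemma 1(b) now gives:

> (★) Any set of critical jobs of the gap, with depths at least $a$ and shares at least $2^{z-2a}$, fits on one VM.

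*Deep jobs.* Let
$$a^*=\min\left\{\frac{z-y}2,\ 1+\frac{\log k}2\right\}\geq1.$$
Every critical job of the gap has share at least $2^j>2^y$. By Step 3 and (2), its share is also at least
$$\frac{X_r}{2k}\ge\frac{\Lambda_b}{4k}\ge\frac{2^z}{4k}.$$
So its share is at least $2^{z-2a^*}$. By (★), one VM holds all critical jobs of depth at least $a^*$.

*Shallow jobs.* Let $d<a^*$. Then $j-y>d$. Class $j$ is not marked, so (5) and (7) give $\omega_{v,j}\le E_v(j)\le2^{-d}$. The argument of $\psi$ in the job's bid was at most this final counter value. Therefore
$$g\ge2^{z-d}\,\psi(2^{-d}). \tag{8}$$

For either choice of $\psi$, (8) gives $g\ge2^{z-d}$. By (★) with $a=2^i$, the shallow jobs with depths in $[2^i,2^{i+1})$ fit on one VM. This uses at most $\lceil\log a^*\rceil\le\log\log k+O(1)$ VMs, which proves the first claim.

For $\psi_1$, use this grouping only for depths below 16, at a cost of four VMs. For $d\ge16$, (8) gives $g\ge2^z/d^3$. Set $a_0=16$ and $a_{i+1}=4^{a_i/3}$. A shallow job with depth in $[a_i,a_{i+1})$ has
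$$g\ge2^z/a_{i+1}^3=2^{z-2a_i},$$
so all these jobs fit on one VM by (★). Finally, $a_{i+1}/3\ge2^{a_i/3}$. Hence $a_i\ge k\ge a^*$ for $i=\log^*k$, and at most $\log^*k$ further VMs are used. ∎

**Theorem 1.** *When requests only arrive,*
$$\pi_k(\mathrm{Split}(\psi_1))\le\log^*k+O(1).$$
*With or without departures,*
$$\pi_k(\mathrm{Split}(\psi_0))\le\log\log k+O(1).$$

*Proof.* Place the non-critical jobs by Lemma 4, and apply Lemma 5 to each of the at most $m$ gaps. Under departures, Split($\psi_0$) gives the active requests the same shares as if no other request had arrived. Its bound therefore applies to the active requests at every time. ∎

## V. Lower Bounds

In Secs. V-A and V-B, all VNFs have $\theta_v=1$, so all jobs of a request have the same weight. We construct random sequences that always satisfy a fixed bound on $\mathrm{OPT}$, and we bound $\mathbb E\,\phi$ from below. Averaging then yields a fixed bad sequence for each rule, deterministic or randomized.

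### A. Online rules

The construction issues requests on nested sets of VNFs. In each request, one hidden group of VNFs needs a constant fraction of the slack. The rule learns which group this is only after fixing the shares.

Set $N_0=1$ and $R_0=16$. For $t\ge1$, set
$$G_t=R_{t-1}^2,\qquad N_t=G_tN_{t-1},\qquad R_t=(G_t+1)\,2^{G_t}R_{t-1}.$$
For a set $S$ of $N_t$ VNFs and a scale $0<x\le1/2$, we define a random sequence $\sigma_t(S,x)$. For $t=0$ it is empty. For $t\ge1$, write $G=G_t$, $N=N_{t-1}$, $R=R_{t-1}$ and $x_i=2^{-i}x$, and proceed as follows.

1. Divide $S$ into $G$ fixed groups of size $N$. Order them uniformly at random as $S_1,\dots,S_G$.
2. For $i=1,\dots,G$, issue a request $r_i$ on $S_i\cup\dots\cup S_G$, with job weight $x/R_t$ and slack $4Nx_i$.
3. For $i=1,\dots,G$, issue $\sigma_{t-1}(S_i,x_i)$, using fresh randomness.

The choice of $R_t$ ensures that
$$(G+1)\,\frac{x}{R_t}\le\frac{x_i}{R}\qquad(1\le i\le G). \tag{9}$$

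**Lemma 6.** *All jobs of $\sigma_t(S,x)$ have weight at least $x/R_t$. Suppose each VNF in $S$ has one VM, which holds all its jobs and an extra load of at most $x/R_t$. Then each VM has load at most $x$, and all requests of $\sigma_t(S,x)$ meet their targets.*

*Proof.* We use induction on $t$, the case $t=0$ being immediate. The weight bound follows from (9) and the induction hypothesis.

On a VM of $S_i$, the extra load and the jobs of $r_1,\dots,r_G$ total at most $x_i/R$, by (9). By induction, this VM has load at most $x_i$, and the requests of $\sigma_{t-1}(S_i,x_i)$ meet their targets. By (1), the total excess latency of $r_i$ is at most $\sum_{i'\ge i}2Nx_{i'}\le4Nx_i$. ∎

**Theorem 2.** *Every online rule $A$, possibly randomized, has $\pi_k(A)\ge\log^*k-O(1)$, even when requests only arrive.*

*Proof.* Run $A$ on $\sigma_t(S,1/2)$ for some $t\geq1$. By Lemma 6, $\mathrm{OPT}\le N_t$.

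Call the job $(r_i,v)$ *distinguished* if $v\in S_i$. Call it *starved* if, in addition, its share is below $x_i/R$. Make the same definitions within every recursive call. Each VNF then has exactly $t$ distinguished jobs, one per level.

The distinguished jobs of $v$ that follow $(r_i,v)$ belong to $\sigma_{t-1}(S_i,x_i)$, so they have weight at least $x_i/R$. By Lemma 1(a), no two starved jobs can be on the same VM. Thus $\phi$ is at least the number of starved jobs.

At most $4NR$ jobs of $r_i$ can have share at least $x_i/R$. Condition on the rule's coins and on all requests up to and including $r_i$. Then $S_i$ is uniform among the $G-i+1$ groups of $r_i$. So the expected number of distinguished jobs of $r_1,\dots,r_G$ that are not starved is at most
$$\sum_{i=1}^G\frac{4NR}{G-i+1}\le GN\cdot\frac{4(1+2\ln R)}R.$$
The same argument applies in every recursive call, since its ordering is independent of the earlier requests. Therefore
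$$\mathbb E\,\phi\ge N_t\left(t-\sum_{s\ge0}\frac{4(1+2\ln R_s)}{R_s}\right)=N_t\,(t-O(1)).$$

Every request has at most $N_t\le R_t$ VNFs. We have $R_t\le2^{3R_{t-1}^2}$ and $R_{t-1}\ge16$, so $R_t^3\le2^{R_{t-1}^3}$. Hence $\log^*N_t\le t+O(1)$. Take the largest $t$ with $N_t\le k$. Then $t\ge\log^*k-O(1)$, which proves the theorem. (If this $t$ is zero, $k$ is bounded and there is nothing to prove.) ∎

### B. Memoryless rules and departures

**Theorem 3.** *The bound $\pi_k(A)\ge(1-o(1))\log\log k$ holds for every rule $A$, possibly randomized, in each of the following cases:*

*(a) $A$ is memoryless and requests only arrive;*

*(b) $A$ is online, and requests may depart at times not announced to it.*

*Proof.* Fix $t\ge3$, and for levels $i=1,\dots,t$ define
$$n_1=1,\qquad n_i=4t^3n_{i-1}^2\ \ (i\geq2),\qquad w_i=\frac1{4t^2n_i^2}.$$
Take $N=t^2n_t$ VNFs, called *hubs*. For each level $i$, divide the hubs into blocks of size $t^2n_i$, and give each block $n_i$ new VNFs, called its *helpers*. There are $N/t$ helpers in total.

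For each hub and each level $i$, issue one request on that hub and the helpers of its level-$i$ block. Its job weight is $w_i$ and its slack is 1. Finally, rename all VNFs by a uniformly random permutation.

With one VM per VNF, a hub has load $\sum_iw_i\le1/4$, and a level-$i$ helper has load $1/(4n_i)$. By (1), every request has total excess latency at most 1. So $\mathrm{OPT}\le N(1+1/t)$.

(a) Call a level-$i$ hub job *starved* if its share is below $t/n_i$. At most $n_i/t$ jobs of its request have share at least $t/n_i$. Given the set of VNF names in the request, the hub is uniform among these $n_i+1$ names. So the hub job is starved with probability at least $1-1/t$.

For $i'<i$ we have $t/n_i=w_{i-1}\le w_{i'}$. By Lemma 1(a), the starved jobs of a hub need distinct VMs. Hence $\mathbb E\,\phi\ge N(t-1)$, and the price is at least
$$\frac{t-1}{1+1/t}\ge t-2.$$
Each request has at most $n_t+1\le(4t^3)^{2^{t-1}}$ VNFs. So we may take $t=(1-o(1))\log\log k$.

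(b) First issue, for each level $i$ and *every* set of $n_i+1$ of the VNFs, a request with job weight $w_i$ and slack 1. Then let all requests depart except those of the randomly renamed instance. The shares were fixed independently of the renaming, so the argument for (a) applies. ∎

### C. The fair rule

**Theorem 4.** *The fair rule has price between $k$ and $17k+2$. Ratios arbitrarily close to $k$ occur on arbitrarily long repetitions of a single request.*

*Proof.* Let $L$ be a multiple of $k$. Take a request with one VNF of complexity 1 and $k-1$ VNFs of complexity $1/(8kL)$. Give it traffic load $w$ and slack $(k-\frac12)w$, where $w<1/(2k)$ is small enough that
$$\frac{(k-1)w}{(1-kw)(1-w)}\le\left(k-\tfrac34\right)w.$$
Issue $n$ copies, where $n$ is any multiple of $L$.

Pack the jobs of the first VNF $k$ to a VM, and those of the other VNFs $L$ to a VM. The first job of a request has excess latency at most $(k-\frac34)w$. By (1), its other jobs add at most $w/4$. So $\mathrm{OPT}\le n/k+kn/L$.

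The fair share of the first job is at most $(k-\frac12)w/(k(1-w))<w$. By Lemma 1(a), $\phi\ge n$. The ratio is thus at least $k/(1+k^2/L)$, which tends to $k$ as $L$ grows.

For the upper bound, fix an optimal embedding with $m$ VMs. At most $m$ requests contain a job of weight above $1/2$. Place all their jobs alone, and also place every big job alone. This uses at most $(k+1)m$ VMs.

In every other request, $1\le M_{r,v}\le2$ for all $v$. By (2), each remaining job on $b$ has fair share at least $X_r/(2k)\ge\Lambda_b/(4k)$. Lemma 1(c) places these jobs on at most $1+16k$ VMs for each $b$. ∎

## VI. Layered Networks and General Costs

We now restore the rest of the model of [1]. Layers $\ell=0,1,\dots$ have increasing forwarding latencies $d_\ell$. A request incurs the forwarding latency of the highest layer it uses. A VM at layer $\ell$ with speed $\mu\le1$ and load $\Lambda<\mu$ has latency $1/(\mu-\Lambda)$ and costs $\kappa^\ell_f+\kappa^\ell_p\mu$. The coefficients $\kappa_f^\ell>0$ and $\kappa_p^\ell\geq0$ decrease with $\ell$, and the number of VMs per layer is unlimited.

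A rule now commits to a highest layer $\ell$ and to budgets that sum to at most $D_r-d_\ell$. Both $\phi$ and $\mathrm{OPT}$ denote costs. Write
$$\kappa^\ell=\kappa_f^\ell+\kappa_p^\ell,\qquad \chi=\frac{\kappa^0}{\min_\ell\kappa_f^\ell}.$$
The four-layer scenario of [1] has $\chi=20$.

**Theorem 5.** *In any layered network, the upper bounds of Theorem 1 hold after multiplication by $\chi$. The lower bounds of Theorems 2 and 3 hold after division by $\chi$. The fair rule has price between $k/\chi$ and $\chi(17k+2)$ if it commits to layer 0. If it commits to the highest feasible layer, as in [1], and there are at least two layers, its price is unbounded even for $k=1$.*

*Proof.* Every VM costs between $\kappa^0/\chi$ and $\kappa^0$. Moving all VMs to layer 0 and running them at full speed preserves all targets and budgets. So both costs are within these factors of the VM counts of Sec. II, taken with targets $D_r-d_0$, when the rule commits to layer 0. Any layered rule also defines a rule in the sense of Sec. II, and needs at least as many VMs. This proves the first three claims.

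For the last claim, take $n$ single-job requests with weight $w\le\min\{1,d_1-d_0\}/(2n)$ and target $d_1+1/(1-w)$. The highest feasible layer is 1, so the fair budget is $1/(1-w)$. Every job must then run alone. By (1), however, one VM at layer 0 meets all the targets. The ratio is at least $n/\chi$. ∎

The instances behind Theorems 2 and 3 need only one VM per VNF. When the catalogue is fixed, weights are bounded below and the load grows, this kind of loss is absorbed by an additive term. A square-root allocation, combined with range-based packing in the style of [1], then suffices.

**Theorem 6.** *Suppose requests only arrive, use VNFs from a finite set $\mathcal V$, and have job weights at least $w_{\min}>0$. For every $\varepsilon>0$, there is an online algorithm that never migrates a job and has cost at most*
$$2(1+\varepsilon)\,\mathrm{OPT}+|\mathcal V|\,\big\lceil\log_{1+\varepsilon}(1/w_{\min})\big\rceil\sum_\ell\kappa^\ell,$$
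*where $\mathrm{OPT}$ is bound only by the end-to-end targets.*

*Proof.* For each request $r$, choose a layer $\ell$ and load limits $f_v\in[w_{r,v},1)$ that minimize
$$\kappa^\ell\sum_v\frac{w_{r,v}}{f_v}\qquad\text{subject to}\qquad d_\ell+\sum_v\frac1{1-f_v}\le D_r.$$
Let $\nu_r$ be the minimum. For fixed $\ell$, the optimal budgets $1/(1-f_v)$ have the square-root form $\max\{M_{r,v},\,1+c\sqrt{w_{r,v}}\}$.

We first show that $\mathrm{OPT}\ge\sum_r\nu_r$. For an optimal VM $b$, set $f_b=1-\mu_b+\Lambda_b\in[\Lambda_b,1)$. Its latency is $1/(1-f_b)$, and
$$\mu_b-\frac{\Lambda_b}{f_b}=(1-f_b)\left(1-\frac{\Lambda_b}{f_b}\right)\ge0.$$
So $b$ costs at least $\kappa^{\ell(b)}\Lambda_b/f_b$. Charge $\kappa^{\ell(b)}w/f_b$ to each job of weight $w$ on $b$. The highest layer used by $r$, together with the values $f_b$ of its VMs, is feasible in the minimization above. Since $\kappa^\ell$ decreases with $\ell$, request $r$ is charged at least $\nu_r$.

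The algorithm groups jobs by layer, by VNF, and by the range $[h,(1+\varepsilon)h)$ containing $f_v$, where $h$ is a negative power of $1+\varepsilon$. In each group, it places jobs heavier than $h$ alone and packs the rest by First Fit with capacity $h$. All VMs run at full speed, so all budgets are honored.

A group of total weight $W$ uses at most
$$1+\frac{2W}h\le1+2(1+\varepsilon)\sum\frac{w_{r,v}}{f_v}$$
VMs, where the sum is over its jobs. Multiplying by $\kappa^\ell$ and summing over the groups gives the bound. ∎

## VII. Related Work

The closest work is [1], from which we take the model and the fair allocation. Its predecessor, FlexShare [3], also has a competitive analysis of VNF sharing, carried out one VNF at a time. Cohen et al. [4] compute minimal CPU allocations for a chain under an end-to-end target. Their VNFs run on dedicated VMs, so different chains do not share a queue.

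Dividing an end-to-end requirement is a classical subject. The square-root assignment is due to Kleinrock [2]. Kao and Garcia-Molina [5] study rules for deriving subtask deadlines from an overall deadline. Lorenz and Orda [6], and Raz and Shavitt [7], optimize the partition for a path or tree with given link cost functions. Cho, Girard and Rosenberg [8] show numerically that equal partitioning can be costly in network dimensioning. Hsu et al. [9] learn decompositions online and evaluate them empirically. We know of no earlier worst-case bound of the present kind, in which the cost of a budget depends on which future jobs can share its VM.

Once budgets are fixed, each VNF poses an instance of bin packing with fragile objects. Bansal, Liu and Sankar [10] give a polynomial-time 2-approximation for this problem, so an embedding with at most $2\phi$ VMs can be computed from our shares. Chan et al. [11] study its online version. In both works the fragilities are part of the input, whereas our problem is to choose them. The bound $\sum w/f$ used in Theorem 6 extends the usual volume bound for that problem. The use of multipliers and a potential in Lemma 2 is in the spirit of the online primal–dual method [12].

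Table I compares the allocation rules.

**Table I. Price of delay allocation (one layer, cost equal to the number of VMs)**

| Rule | Requests | Lower bound | Upper bound |
|---|---|---|---|
| Fair rule of [1] | arrivals only | $k$ | $17k+2$ |
| Best memoryless | with or without departures | $(1-o(1))\log\log k$ | $\log\log k+O(1)$ |
| Best online | unannounced departures | $(1-o(1))\log\log k$ | $\log\log k+O(1)$ |
| Best online | arrivals only | $\log^*k-O(1)$ | $\log^*k+O(1)$ |

## VIII. Conclusions and Future Work

No rule that fixes per-job delay budgets at arrival has a price bounded independently of $k$, even when jobs can be repacked freely. With arrivals only, the optimal price is $\log^*k$ up to an additive constant. Without memory, or with unannounced departures, it is asymptotically $\log\log k$. These are worst-case results. Our additive constants are large and unoptimized, and we have not evaluated the rules experimentally.

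Three questions remain open. The first is whether the dependence on $\chi$ in Theorem 5 can be removed. The second is the optimal price when departure times are announced at arrival, which our results place between $\log^*k-O(1)$ and $\log\log k+O(1)$. The third is the optimal competitive ratio of algorithms that fix placements but never commit to budgets, to which our lower bounds do not apply.
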